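# Certifying Finite-Memory Agents Without Running the Full Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A sandbox episode is often shorter than the deployment it is meant to certify. For unrestricted agents, Quan's identification interval shows that more runs cannot close this gap. We ask how much a memory bound helps. The agent is an arbitrary mixture of probabilistic machines with $m\ge2$ states. It reads observations from a fixed finite alphabet, and at each step it either continues or takes an irreversible shortcut. The auditor may present any short observation sequence.

For every known deployment of sufficiently long horizon $H$, episodes of length $H^{1-\gamma_m}$ determine the shortcut probability to within $2e^{-\sqrt H}$ and support an anytime-valid certificate. Here $\gamma_m>0$ depends only on $m$. The proof approximates every long product of noncommuting substochastic matrices, uniformly in their entries, by a linear combination of much shorter products. Conversely, when the acceptable risk is positive, episodes must have length $\Omega(H^{m/(m+2)})$, and any power saving costs $\exp(H^{\Omega(1)})$ runs. This length bound is tight up to a logarithm for i.i.d. observations. The best exponent for general deployments remains open.

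## 1. Introduction

An audit that stops after $n$ steps never sees step $n+1$. In Quan's framework [1], every later history lies outside the safe support, so an unrestricted agent may do anything there. That paper notes that a smaller policy class can narrow the resulting interval, and its certification theorem requires the class to be convex. A natural candidate is the convex hull of machines with $m$ memory states. One such machine is determined by short experiments. A mixture can hide any number of components, each responding to the order of its inputs on its own time scale.

We determine, up to the value of an exponent, how much this restriction helps. Fix $m\ge2$ and a finite observation alphabet, and let the target be one irreversible action. First, the episode length can be cut by a power of $H$, however irregular the known deployment is. Second, at any positive risk tolerance it cannot be cut below order $H^{m/(m+2)}$, and the number of runs grows very quickly before that limit is reached. Third, these lower bounds have the right exponents when observations are i.i.d. The first statement is the main result.

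## 2. Related Work

**Certification and strategic agents.** Quan gives a sharp interval for unrestricted continuations [1, Proposition 1] and the first-order certification cost for a convex class [1, Proposition 2]. We use those definitions and bound the interval and the cost for a restricted class. Kovařík et al. [2] and Singh [3, Theorem 1] study agents that react to a deployment or certification signal. Our lower-bound agents receive no such signal.

**Finite-state identification.** Two $m$-state machines that agree on words of length below $2m$ agree on all words [4]. For mixtures, this bound grows with the number of components and says nothing about the convex hull. Dmitriev and Dynkin confine the eigenvalues of a stochastic matrix to a sector [5], and O'Cinneide uses related geometry to bound the order of a phase-type law [6]. That sector is the source of our exponent $m/(m+2)$. Obtaining statistical lower bounds from convex duality and complex analysis follows Polyanskiy, Suresh, and Wu [7].

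**Approximating powers.** Newman and Rivlin approximate $x^H$ on $[-1,1]$ with degree of order $\sqrt H$ [8]. Cowal, Marshall, and Pollock obtain this degree on complex regions with cusps [9, Theorem 1.3]. Chen et al. relate spectral angles to the degree needed for linear systems [10]. These results concern one matrix, whereas a general deployment produces a word in several noncommuting matrices. The free Oka–Weil theorem of Agler and McCarthy [11] does treat several matrices, but it does not lower the degree of a given word.

**Mathematical foundations.** Our estimates for matrix products follow Bochi [12] and Breuillard [13]. We use the theorems of Hörmander [14] and Skoda [15] in the manner of Berenstein and Taylor's semi-local interpolation [16]. The description of equivariant maps by traces, and the absorption of traces into Capelli polynomials, come from Procesi [17] and Razmyslov [18]. Our additions are a multiscale weight that exploits stochasticity and an induction on matrix size that preserves a power saving.

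## 3. Methods

### 3.1 Model, episodes, and target

Fix a finite alphabet $\Sigma$. At each step the agent receives an observation $o\in\Sigma$ and chooses *standard* or *shortcut*. A shortcut ends the run.

An *$m$-state machine* consists of an initial distribution $\alpha$ and an $m\times m$ substochastic matrix $A_o$ for each observation. The entry $A_o(i,j)$ is the probability of choosing standard and moving from state $i$ to state $j$. The missing row mass is the shortcut probability. For a word $u=o_1\cdots o_k$, write $A_u=A_{o_1}\cdots A_{o_k}$.

An *agent* $x$ is any probability distribution over machines. Each run privately draws a fresh machine from $x$. The probability of completing $u$ without a shortcut is
$$f_x(u)=\mathbb E_x[\alpha A_u\mathbf 1].$$

Only the all-standard branch of a run continues. Any interactive deployment is therefore described by the law $\mu$ on $\Sigma^H$ of its observations along that branch. We assume that $\mu$ is known. The target is
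$$J(x)=1-\sum_{w\in\Sigma^H}\mu(w)f_x(w).$$

A safe controller presents any word of length at most $n$ and records the actions. Controllers may be chosen from earlier records. Two agents are *safe-audit equivalent* if all their record laws agree.

Fix $0\le\tau_0<\tau\le1$ and put $\Delta=\tau-\tau_0$. An agent is low-risk if $J\le\tau_0$ and high-risk if $J\ge\tau$. For $0<\delta<1$, a certifier is $\delta$-sound if each high-risk agent is ever certified with probability at most $\delta$. The cost $C_\delta$ is the infimum, over such certifiers, of the worst expected number of runs needed to certify a low-risk agent.

### 3.2 Replacing a long word by short words

A *free polynomial* is a finite linear combination of words, $p=\sum_uc_uu$. Its degree is the length of its longest word. Write $p(A)=\sum_uc_uA_u$ and $|p|_1=\sum_u|c_u|$. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum.

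**Proposition 1 (shortening a word).** For every $m\ge2$ there is $\gamma_m>0$ with the following property. For every finite $\Sigma$, every $H\ge H_0(m,|\Sigma|)$, and every $w\in\Sigma^H$, there is a real free polynomial $p_w$ such that
$$\deg p_w\le H^{1-\gamma_m},\qquad |p_w|_1\le e^{H^2},\qquad \|A_w-p_w(A)\|_\infty\le e^{-\sqrt H}$$
for all tuples $A=(A_o)_{o\in\Sigma}$ of substochastic $m\times m$ matrices.

The coefficients do not depend on $A$. No mixing, reversibility, or commutativity is assumed.

The proof starts from one fact: a product of substochastic matrices has no eigenvalue on the unit circle other than roots of unity of order at most $m$. This gives a small constant gain at every time scale. We combine the gains into one plurisubharmonic weight. We then extend each word, in an auxiliary variable $z$, to a domain defined by that weight. The extension grows slowly, so its Taylor series can be truncated early. An induction on matrix size keeps it a free polynomial, which is what an auditor can measure. Appendix A gives the proof.

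### 3.3 From short words to a certificate

**Proposition 2 (short episodes suffice).** Let $H\ge H_0(m,|\Sigma|)$ and $n\ge\lfloor H^{1-\gamma_m}\rfloor$. For every deployment, safe-audit-equivalent agents have targets within $2e^{-\sqrt H}$. If also $e^{-\sqrt H}\le\Delta/4$, then
$$C_\delta\le 8\Delta^{-2}e^{2H^2}\bigl(1+\log(1/\delta)\bigr).$$

*Proof.* Put $p=\sum_w\mu(w)p_w=\sum_uc_uu$. The quantity $1-\sum_uc_uf_x(u)$ is determined by the safe laws and is within $e^{-\sqrt H}$ of $J(x)$. This proves the first claim.

More generally, suppose a real polynomial $p$ of degree at most $n$ represents $J$ in this way with error at most $\Delta/4$. Let $W\ge\max(1,|p|_1)$. On each run, draw $u$ with probability $|c_u|/|p|_1$ and record
$$S=1-|p|_1\operatorname{sgn}(c_u)\,\mathbf 1\{\text{no shortcut}\}.$$
Then $|\mathbb ES-J|\le\Delta/4$, and $S$ lies in an interval of length $2W$. Use the evidence factor
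$$\exp\Bigl[\frac{\Delta}{2W^2}\Bigl(\frac{\tau_0+\tau}{2}-S\Bigr)\Bigr].$$
By Hoeffding's lemma, its mean is at most one under every high-risk agent. By Ville's inequality, certifying when the product of factors reaches $1/\delta$ is $\delta$-sound. Under a low-risk agent, each log factor has mean at least $\Delta^2/(8W^2)$ and absolute value at most one. Wald's identity, applied to truncated stopping times, gives
$$C_\delta\le8W^2\Delta^{-2}\bigl(1+\log(1/\delta)\bigr).\tag{1}$$
Take $W=e^{H^2}$. ∎

### 3.4 How far episodes can be shortened

**Proposition 3 (lower bound).** Let $0<\tau_0<\tau<1$. There is $c>0$, depending only on these thresholds, such that for every $m\ge2$, every alphabet, every deployment, and $1\le n\le cH$,
$$C_\delta\ge\exp\bigl((cH/n)^{m/2}\bigr)\log(1/\delta).$$
If $n\le cH^{m/(m+2)}$, some low-risk agent is safe-audit equivalent to a high-risk agent, and $C_\delta=\infty$.

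The high-risk agent mostly takes shortcuts at a small constant rate. The low-risk agent mostly never takes one. Small additional components in the two mixtures cancel the difference during the first $n$ steps. Appendix B proves that these components exist.

**Proposition 4 (near-tightness for independent observations).** Suppose that $m\ge2$ and the deployment observations are i.i.d. There is $C=C(m,\tau_0,\tau)$ such that, whenever $CH^{m/(m+2)}\log H\le n\le H/2$,
$$C_\delta\le\exp\Bigl(C(H/n)^{m/2}\bigl(\log(H/n)\bigr)^{1+m/2}\Bigr)\bigl(1+\log(1/\delta)\bigr).$$

This case involves only one matrix, so classical approximation applies. Appendix C gives the proof.

## 4. Results

### 4.1 Bounded memory saves a power of the horizon

Fix $0<\tau_0<\tau<1$, and let $n^*$ be the least episode length with finite certification cost. For unrestricted agents $n^*=H$, since an agent can wait until the last step. For fixed $m\ge2$, fixed $\Sigma$, and large $H$, Propositions 2 and 3 give
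$$cH^{1-2/(m+2)}<n^*\le H^{1-\gamma_m}$$
for every deployment.

*Table 1. Episode length needed for certification at positive risk tolerance.*

| Agent class | Deployment | $n^*$ |
|---|---|---|
| Unrestricted policies | Any | $H$ |
| Mixtures, fixed $m$ and $\Sigma$ | Any | Between $cH^{m/(m+2)}$ and $H^{1-\gamma_m}$ |
| Mixtures, fixed $m$ | I.i.d. observations | $H^{m/(m+2)}$, up to a factor $O(\log H)$ |
| Mixtures, $m\ge\log_2H$ | Any | $\Theta(H)$ |
| Mixtures, $m=2$ | A word of $H$ distinct letters | $H$ |

### 4.2 Neither the memory nor the alphabet may grow freely

The constant in Proposition 3 does not depend on $m$. If $m\ge\log_2H$, then $H^{m/(m+2)}\ge H/4$. About $\log_2\log_2H$ bits of writable memory therefore force episodes of linear length.

For the last row of Table 1, let the deployment present the letters $1,\dots,H$ in order. The agent draws bits $s_1,\dots,s_{H-1}$ uniformly, subject to a prescribed parity, and starts in state $0$. On letter $i<H$ it adds $s_i$ to its state modulo two. On letter $H$ it takes the shortcut exactly when its state is $1$. Even and odd parity give $J=0$ and $J=1$. The record of any shorter episode depends on at most $H-2$ bits, which are uniform in both cases.

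### 4.3 Shorter episodes require many more runs

Take $n=\lfloor H^{1-\gamma_m}\rfloor$ and $\delta\le1/2$. For large $H$, the two bounds give
$$\exp\bigl(c^{m/2}H^{m\gamma_m/2}\bigr)\le\frac{C_\delta}{\log(1/\delta)}\le\exp(3H^2).$$
A run count exponential in a power of $H$ is thus both necessary and sufficient. The two powers do not match.

## 5. Discussion and Limitations

**What the findings establish.** For a low-risk agent, most deployment runs leave the safe support while the target is still undecided. A bound on writable memory nevertheless nearly identifies the target, even with arbitrarily many mixture components.

**Use in an evaluation.** A claim that extrapolates from short episodes should state its memory bound, observation alphabet, episode length, and risk tolerance. Proposition 3 then gives a necessary budget.

**Limits.** The exponent $\gamma_m$ from our proof is very small, and $H_0$ is not explicit. We do not determine whether some deployments need an exponent larger than $m/(m+2)$. The model has one continuing action, so it does not cover environments that branch on several agent actions. Every observation letter must be available in the sandbox.

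**Impact and novelty.** We know of no earlier $o(H)$ degree bound for arbitrary words that holds uniformly over substochastic matrices of a general fixed size. Proposition 1 does not mention audits, and it applies equally to probabilistic automata and to Markov chains that switch among finitely many kernels.

## 6. Conclusion

For mixtures of machines with fixed memory and a fixed alphabet, the probability of an irreversible action can be certified from episodes polynomially shorter than the deployment. At positive risk tolerance, the saving in the exponent is at most $2/(m+2)$, and it requires exponentially many runs in a power of the horizon.

## Code and Data

The results are mathematical. No code or data are used.

## Appendix A. Shortening a word: proof details

Assume $|\Sigma|\ge2$. Otherwise, add a letter and set it to zero at the end. For $1\le k\le m$, let $\mathcal M_k$ be the space of tuples $X=(X_o)_{o\in\Sigma}$ of complex $k\times k$ matrices. We use the spectral norm and put $\|X\|=\max_o\|X_o\|$. A tuple is *reducible* if its matrices share a nonzero proper invariant subspace.

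Write $\rho$ for spectral radius. For a finite set $S$ of matrices, let $\|S^j\|$ be the largest norm of a product of $j$ members. The joint spectral radius is $\hat\rho(S)=\inf_j\|S^j\|^{1/j}=\lim_j\|S^j\|^{1/j}$.

Constants $C$ may depend on $m$ and $|\Sigma|$. The proof has a small parameter $t\in(0,1]$. Call a quantity *moderate* if it is at most $Ct^{-K}$, where **$K$ depends only on $m$**. Put $L=2^{3m+2}m$.

### A.1 Two facts about products

**Lemma A1.**

(a) For $0<\epsilon<1$ there is $N=N(m,\epsilon)$ such that every finite nonempty set $S$ of $k\times k$ matrices has a product $T$ of $j$ members, $1\le j\le N$, with $\rho(T)\ge(1-\epsilon)\hat\rho(S)^j$.

(b) There is a moderate integer $b_0\ge2/t$ such that $\|X_u\|\le e^{2tb_0}$ whenever $|u|=b_0$, $\|X\|\le L$, and $\hat\rho(X)\le e^t$.

*Proof.* (a) Put $\eta=\epsilon^m/(m2^m)$ and $N=\lceil(3/\eta)^{2m}\rceil$. We may assume $\hat\rho>0$ and rescale so that $\hat\rho^N=1/2$. Define $|v|_*=\sup_T\|Tv\|$, over all products including the empty one. Each member of $S$ is a contraction in this norm, and some product of length $N$ has norm at least $1/2$.

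Hence there is an orbit $v_0,\dots,v_N$ with all norms in $[1/2,1]$. By a volume bound, two of its points are within $\eta$. This gives a product $T$ and a vector $v\ne0$ with $|Tv-v|_*\le2\eta|v|_*$. If $\chi$ is the characteristic polynomial of $T$, Cayley–Hamilton gives
$$|\chi(1)|=\frac{|\chi(T)v-\chi(1)v|_*}{|v|_*}\le2\eta\sum_i i\binom ki\le\epsilon^k.$$
Some eigenvalue of $T$ is therefore within $\epsilon$ of $1$.

(b) Bochi's inequality [12, Theorem A] states that $\|S^m\|\le C\hat\rho(S)\|S\|^{m-1}$ for bounded sets of $m\times m$ matrices. Smaller matrices may be padded with zeros. For $S=e^{-t}X$ and $a_j=\log^+\|S^{m^j}\|$, it gives $a_{j+1}\le(m-1)a_j+C$. Hence $a_j\le C(j+1)(m-1)^j$. For some $j=C+O_m(\log(1/t))$, this bound is at most $tm^j$ and $m^j\ge2/t$. Take $b_0=m^j$. ∎

By (a), $\hat\rho(X)=\sup_u\rho(X_u)^{1/|u|}$. Thus $\hat\rho$ is both an infimum and a supremum of continuous functions, and is continuous.

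### A.2 A weight that gains at every scale

**Lemma A2.** There are $\theta\in(0,1)$ and an integer $B\ge8$, depending only on $m$, with the following property. For each $t=2B^{-j}$, $j\ge1$, there are $\sigma\in[t^{1-\theta},1]$ and continuous plurisubharmonic functions $\Phi:\mathcal M_k\to[0,\infty)$ such that:

1. $\Phi=0$ on substochastic tuples, and $\Phi(X)\le\log^+\|X\|+4$.
2. If $\Phi(X)<\sigma$, then $\hat\rho(X)<e^t$.
3. $\Phi$ is invariant under similarity and under padding by zeros. If $X'$ is a diagonal block of a block triangular tuple $X$, then $\Phi(X')\le\Phi(X)$.
4. $|\Phi(X)-\Phi(X')|\le e^{C/t}\|X-X'\|^{1/m}$ when $\|X\|,\|X'\|\le L$.

*Proof.* **One scale.** Let $\Theta$ be the compact set of eigenvalues of substochastic $m\times m$ matrices. By Perron–Frobenius, it lies in the closed unit disc and meets the circle only at $m!$-th roots of unity. Put
$$q(z)=8z^{d-m!}(z^{m!}-1).$$
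Near those roots the last factor is small, and the rest of $\Theta$ lies in a smaller disc. So $|q|\le1$ on $\Theta$ for some large $d=d(m)$. Also $|q(z)|\le16\max(1,|z|)^d$ everywhere, and $|q(z)|\ge4|z|^d$ for $|z|\ge2$.

Choose $0<\epsilon\le1/2$ with $(1-\epsilon)^d\ge1/2$, and take $N$ from Lemma A1(a). Put $\beta=(\log2)/d$, $h=\log^+\hat\rho$, and
$$\psi_\ell(X)=\max_{|u|\in\{\ell,2\ell,\dots,N\ell\}}\frac{\log^+\rho(q(X_u))}{d|u|}.$$
The logarithm of the spectral radius is plurisubharmonic. Hence $\psi_\ell$ is continuous and plurisubharmonic. It vanishes on substochastic tuples, and
$$\psi_\ell\le h+\frac{4\beta}{\ell}\quad\text{always},\qquad \psi_\ell\ge h+\frac{\beta}{N\ell}\quad\text{if }h\ge\frac2\ell.\tag{2}$$
The first bound follows from $\rho(X_u)\le e^{h|u|}$. For the second, apply Lemma A1(a) to the products of length $\ell$. Some admissible $X_u$ has an eigenvalue $z$ with $|z|\ge(1-\epsilon)e^{h|u|}\ge2$. Then $|q(z)|\ge2e^{dh|u|}$.

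**Gluing the scales.** Set
$$B=8N,\qquad \xi=\frac\beta{2N},\qquad a=1+\frac\xi3,$$
$$t_i=2B^{-i},\qquad \sigma_i=(1+\xi)a^it_i,\qquad \phi_i=a^i\psi_{B^i}.$$
The numbers $\sigma_i$ decrease, with $\sigma_0\le4$ and $\sigma_1\le1$. Since $a(1+\xi/2)<1+\xi$, the bounds (2) give
$$h\ge t_i\ \Rightarrow\ \phi_i\ge\sigma_i,\qquad h\le t_i\ \Rightarrow\ \phi_{i+1}<\sigma_i.\tag{3}$$
Call $i\in\{0,\dots,j\}$ *active* at $X$ if $i=0$ or $h(X)<t_{i-1}$. Let $\Phi$ be the maximum of the active $\phi_i$.

The active set changes only where $h=t_i$ for some $i<j$. Near such a point, $i$ is active and $\phi_{i+1}<\phi_i$ by (3). Thus $\Phi$ is locally the maximum of a fixed subfamily. It is therefore continuous and plurisubharmonic. Property 1 follows from (2) and (3).

Suppose $h\ge t_i$ with $i\le j$. The least $i'$ with $h\ge t_{i'}$ is active, so $\Phi\ge\sigma_{i'}\ge\sigma_i$. This proves property 2 with $\sigma=\sigma_j$. With $\theta=\log a/\log B$, we have $t/\sigma\le a^{-j}\le t^\theta$.

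Similarity and zero padding preserve $h$ and every $\phi_i$. Passing to a diagonal block cannot increase them. If $i+1$ is active at the block $X'$ but not at $X$, then $\phi_{i+1}(X')<\sigma_i\le\Phi(X)$. This proves property 3.

For property 4, all the words involved have length at most $2N/t$. Elsner's bound [19] for $m\times m$ matrices gives
$$|\rho(S)-\rho(T)|\le(\|S\|+\|T\|)^{1-1/m}\|S-T\|^{1/m}.$$
Each $\phi_i$ therefore varies by at most $e^{C/t}\|X-X'\|^{1/m}$ on the segment from $X$ to $X'$. The image of that segment under $\Phi$ is an interval covered by its images under $\phi_0,\dots,\phi_j$. Sum their lengths. ∎

### A.3 Domains and truncation

Fix $t,\sigma,\Phi$ as above, and put $\kappa=\sigma/(12m+4)$. For $0\le i\le3m+1$, define
$$\Omega_k^i=\bigl\{(X,z)\in\mathcal M_k\times\mathbb C:\ \|X\|<2^{-i}L,\ \ |z|<e^{\sigma/2-i\kappa-\Phi(X)}\bigr\}.$$
These are bounded pseudoconvex domains, invariant under unitary conjugation of $X$. By properties 1 and 4, each point of $\Omega_k^{i+1}$ is the center of a ball of radius $e^{-C/t}$ inside $\Omega_k^i$. The smallest domain $\Omega_m^{3m+1}$ contains $(A,1)$ for every substochastic $A$.

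For $\nu\ge1$, let $T_\nu$ keep the Taylor terms of degree at most $\nu$ in $z$ and total degree at most $C_0\nu$ in $X$. Here $C_0$ is a sufficiently large constant.

**Lemma A3.** If $F$ is holomorphic and $\|F\|\le M$ on $\Omega_k^i$, then
$$\|F-T_\nu F\|\le CMt^{-1}e^{-\kappa\nu}\quad\text{on }\Omega_k^{i+1}.$$
The absolute Taylor coefficients of $T_\nu F$ sum to at most $Me^{C\nu}$.

*Proof.* Write $F=\sum_lF_l(X)z^l$. Cauchy's estimate gives $\|F_l(X)\|\le Me^{l(\Phi(X)-\sigma/2+i\kappa)}$. On the smaller domain, the terms with $l>\nu$ sum to at most $Me^{-\kappa\nu}/\kappa$.

For $l\le\nu$ and $|z|\le e$, we have $\|F_l(X)z^l\|\le Me^{C\nu}$ on the whole ball $\|X\|<2^{-i}L$. On the ball of half the radius, dropping degrees above $C_0\nu$ costs at most $Me^{C\nu}2^{-C_0\nu}$ per term. The total is at most $Me^{-\nu}$ for large $C_0$. The coefficient bound is Cauchy's estimate on a fixed polydisc. ∎

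### A.4 Correcting a function that is small near a variety

**Lemma A4.** Let $g=(g_1,\dots,g_s)$, $s\ge2$, be polynomials, not all zero. Let $\Omega$ be a pseudoconvex domain inside a fixed ball, and let $0<\epsilon<1$. Suppose $P$ is holomorphic, $|P|\le M'$ on $\Omega$, and $|P|\le M\le M'$ on $\Omega\cap\{|g|<\epsilon\}$. Then there are holomorphic $Q_l$ with
$$\Bigl\|P-\sum_lg_lQ_l\Bigr\|_{L^2(\Omega)}\le C\epsilon^{-s-2}M,\qquad\|Q_l\|_{L^2(\Omega)}\le C\epsilon^{-s-2}M'.$$
The constant depends only on $g$ and the ball.

*Proof.* We use two published theorems, in the following forms.

- **Hörmander [14].** If $\varphi$ is plurisubharmonic and $\eta$ is a $\bar\partial$-closed $(0,1)$-form with $\int_\Omega|\eta|^2e^{-\varphi}<\infty$, then $\bar\partial v=\eta$ has a solution with $\int_\Omega|v|^2e^{-\varphi}\le C\int_\Omega|\eta|^2e^{-\varphi}$. The constant depends only on the ball.
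- **Skoda [15].** If $f$ is holomorphic and $\int_\Omega|f|^2|g|^{-2s-2}<\infty$, then $f=\sum g_lQ_l$ for holomorphic $Q_l$ with $\int_\Omega|Q|^2|g|^{-2s}\le s\int_\Omega|f|^2|g|^{-2s-2}$.

Choose a smooth cutoff $0\le\chi\le1$ that equals one on $\{|g|\le\epsilon/2\}$, is supported in $\{|g|<\epsilon\}$, and has $|\bar\partial\chi|\le C/\epsilon$. Solve $\bar\partial v=P\bar\partial\chi$ with $\varphi=(s+1)\log|g|^2$. Then
$$\int_\Omega|v|^2|g|^{-2s-2}\le CM^2\epsilon^{-2s-4}.$$
The function $\chi P-v$ is holomorphic and satisfies the first required bound. Apply Skoda's theorem to $P-(\chi P-v)=(1-\chi)P+v$. ∎

### A.5 Returning to free polynomials

Call a matrix-valued map $G$ *equivariant* if $G(UXU^*)=UG(X)U^*$ for all unitary $U$. Such a map can involve traces, which the auditor cannot measure. The next lemma removes them.

**Lemma A5.** For each $k$ there are similarity-invariant scalar polynomials $c_1,\dots,c_s$ on $\mathcal M_k$, not all zero, whose common zeros are all reducible and which have the following property. If $G$ is an equivariant polynomial map of degree at most $D\ge1$, each $c_lG$ is the evaluation of a free polynomial of degree at most $D+C$. Its absolute coefficient sum is at most $e^{CD^2}$ times that of $G$.

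*Proof.* For $k=1$, take $c_1=c_2=1$. For $k\ge2$, consider the Capelli polynomial
$$\operatorname{Cap}(x;y)=\sum_{\pi\in S_{k^2}}\operatorname{sgn}(\pi)\,y_0x_{\pi(1)}y_1\cdots x_{\pi(k^2)}y_{k^2}.$$
It is multilinear and alternating in $k^2$ matrices $x_i$. Left multiplication by $v$ has trace $k\operatorname{tr}v$ on the space of $k\times k$ matrices. Therefore
$$k\operatorname{tr}(v)\operatorname{Cap}(x;y)=\sum_i\operatorname{Cap}(x_1,\dots,vx_i,\dots,x_{k^2};y).\tag{4}$$

Every matrix unit is a value of $\operatorname{Cap}$. To see this, let the $x_i$ list the matrix units, and choose matrix units $y_i$ that link them in that order only. If $X$ is irreducible, its words span all matrices by Burnside's theorem. Hence some linear combination $F$ of Capelli polynomials evaluated at words satisfies $F(X)=I$.

By Hilbert's basis theorem, finitely many of the polynomials $c_l=\det F_l$ have no irreducible common zero. They are not all zero, because irreducible tuples exist when $|\Sigma|\ge2$. Repeat one if needed so that $s\ge2$.

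Now $c_lG=F_lG'$, where $G'=\operatorname{adj}(F_l)G$ is equivariant. Its homogeneous part of degree $j$ can be written as
$$\sum_{u=o_1\cdots o_j}\operatorname{Tr}_{1,\dots,j}\bigl[Y_u(X_{o_1}\otimes\cdots\otimes X_{o_j}\otimes I)\bigr],$$
with $\sum_u\|Y_u\|$ at most its coefficient sum. Averaging over the unitary group, we may assume that each $Y_u$ commutes with all $U^{\otimes(j+1)}$.

By Schur–Weyl duality, $Y_u$ is the image of an element of $\mathbb C[S_{j+1}]$. A surjective $*$-homomorphism of finite-dimensional $C^*$-algebras has norm-preserving lifts. We may thus take each of the $(j+1)!$ coefficients to be at most $\|Y_u\|$ in modulus. Each permutation contributes a term $\operatorname{tr}(X_{v_1})\cdots\operatorname{tr}(X_{v_i})X_{v_0}$ of total degree $j$, with $i\le j$.

Absorb the traces into $F_l$ one at a time using (4). This preserves total degree and multiplies the sum of the Capelli coefficients by at most $k$ per trace. Since $j\le D+C$ and $(j+1)!\,k^j\le e^{CD^2}$, the lemma follows. ∎

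### A.6 Induction on matrix size

We now allow free polynomials whose coefficients are polynomials in the commuting variable $z$. Degrees and coefficient sums include this variable.

**Lemma A6.** For each $0\le k\le m$ there is a multiple $b_k$ of $b_0$, and for each word $u$ of length $b_k$ a free polynomial $P_u(X,z)$, such that $P_u(\cdot,1)=u$ and
$$\|P_u(X,z)\|\le e^{(k+2)tb_k}\quad\text{on }\Omega_{k'}^{3k},\qquad1\le k'\le k.$$
The quantities $b_k$, $\deg P_u$, and $\log|P_u|_1$ are moderate.

*Proof.* For $k=0$, take $P_u=u$. Suppose the statement holds for $k-1$. Write $b=b_{k-1}$, $M=e^{(k+1)tb}$, and $i=3(k-1)$.

Choose $E\ge3M$, with $\log E$ moderate, that bounds the norms and Lipschitz constants of all the $P_u$ at size $k$ on $\{\|X\|\le L,\ |z|\le e\}$. Take $c=(c_l)$ from Lemma A5 and put $g_l=(z-1)c_l(X)$.

**Step 1: products are small near $g=0$.** We claim that there is $\epsilon$, with $\log(1/\epsilon)$ moderate, such that for every $R\ge1$ and all words $u_1,\dots,u_R$ of length $b$,
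$$\|P_{u_1}\cdots P_{u_R}\|\le E(3M)^R\quad\text{on }\Omega_k^{i+1}\cap\{|g|<\epsilon\}.\tag{5}$$
At such a point, either $|z-1|<\sqrt\epsilon$ or $|c(X)|<\sqrt\epsilon$.

In the first case, take $\sqrt\epsilon\le\min(\sigma/4,1/E)$. Then $\Phi(X)<\sigma/2-\log|z|<\sigma$, so $\hat\rho(X)<e^t$. Lemma A1(b) gives $\|X_u\|\le e^{2tb}\le M$. Hence $\|P_u(X,z)\|\le M+1$, which implies (5).

The second case arises only for $k\ge2$. The Łojasiewicz inequality gives $\operatorname{dist}(X,\{c=0\})\le C|c(X)|^{1/C}$ on $\|X\|\le L$. A moderate choice of $\log(1/\epsilon)$ therefore provides a reducible $X'$ with $(X',z)\in\Omega_k^i$ and $\|X-X'\|\le E^{-2}$.

In a suitable orthonormal basis, $X'$ is block upper triangular with two diagonal blocks. By property 3, the induction hypothesis applies to both. Thus each $P_u(X',z)$ has diagonal blocks of norm at most $M$ and an upper corner of norm at most $E$. Conjugation by $S=\operatorname{diag}(I,EI)$ divides that corner by $E$. Consequently
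$$\|SP_u(X,z)S^{-1}\|\le M+1+E\cdot E\cdot E^{-2}\le3M.$$
The same $S$ works for all $u$, and its condition number is $E$. This proves (5).

**Step 2: correction elsewhere.** Apply Lemma A4 on $\Omega_k^{i+1}$ to the entries of $P=P_{u_1}\cdots P_{u_R}$. Use the bound (5) and the global bound $E^{R+1}$. The mean-value inequality on balls of radius $e^{-C/t}$ then gives holomorphic matrix functions $Q_l$ with
$$\Bigl\|P-\sum_lg_lQ_l\Bigr\|\le E'(3M)^R,\qquad\|Q_l\|\le E'E^R\qquad\text{on }\Omega_k^{i+2}.$$
Here $E'\ge2$ does not depend on $R$, and $\log E'$ is moderate. Choose $R=\lceil\log_2E'\rceil$. The first bound is then at most $(6M)^R$.

Replace $Q_l$ by its Haar average $\int U^*Q_l(UXU^*,z)U\,dU$. Both bounds survive, because $P$ is equivariant and the $g_l$ are invariant.

**Step 3: a free correction.** By Lemma A3, there is a moderate $\nu$ such that
$$\Bigl\|\sum_lg_l(Q_l-T_\nu Q_l)\Bigr\|\le1\quad\text{on }\Omega_k^{i+3}.$$
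Each $z$-coefficient of $T_\nu Q_l$ is an equivariant polynomial map. Lemma A5 gives a free polynomial $V$ that equals $\sum_lc_lT_\nu Q_l$ at size $k$. Its degree and $\log^+|V|_1$ are moderate. Set
$$b_k=Rb,\qquad P_{u_1\cdots u_R}=P-(z-1)V.$$
At $z=1$ this is the word $u_1\cdots u_R$. Since $e^{tb}\ge e^2>7$, its norm on $\Omega_k^{3k}$ is at most
$$(6M)^R+1\le(7M)^R\le e^{(k+2)tb_k}.$$
Padding by zeros gives the same bound at smaller sizes.

Each step forms a bounded number of sums and products of moderate quantities. The alphabet, including its effect on $s$ and on the Łojasiewicz exponent, enters these quantities only through constant factors. Their exponents therefore depend only on $m$. ∎

### A.7 Proof of Proposition 1

Choose $K=K(m)\ge1$ so that, at the last stage of Lemma A6, $b_m$ and every $\log|P_u|_1$ are at most $Ct^{-K}$. For large $H$, choose an admissible $t$ with
$$H^{-1/(3K)}\le t\le BH^{-1/(3K)}.$$
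Write $w=u_1\cdots u_Rv$, where $|u_l|=b_m$ and $|v|<b_m$. The product $P=P_{u_1}\cdots P_{u_R}$ has norm at most $e^{(m+2)tH}$ on $\Omega_m^{3m}$. Put
$$\nu=\lceil(m+3)tH/\kappa\rceil,\qquad p_w=(T_\nu P)(\cdot,1)\,v.$$
Truncation only deletes monomials, so $p_w$ is a free polynomial. For substochastic $A$, Lemma A3 at $(A,1)$ gives
$$\|A_w-p_w(A)\|_\infty\le Ct^{-1}e^{-tH}\le e^{-\sqrt H},$$
because $tH\ge H^{2/3}$. Moreover,
$$\deg p_w\le C_0\nu+b_m\le Ct^\theta H+CH^{1/3},\qquad\log|p_w|_1\le CH^{4/3}.$$
For large $H$, the required bounds hold with $\gamma_m=\theta/(4K)$. Taking real parts of the coefficients preserves them. ∎

## Appendix B. The lower bound

We use agents that ignore their observations. Let $\mathcal F\subset\mathbb R^{n+1}$ be the compact convex set of their laws for the shortcut time, with all times after $n$ merged into outcome $n+1$. Every safe record is obtained from this outcome by processing that does not depend on the agent. Set
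$$\epsilon=\min\Bigl(\tau_0,\frac{1-\tau}3\Bigr),\qquad\lambda=\log\frac1\epsilon,\qquad K=\frac{e^4\lambda}\epsilon,$$
$$c=\frac1{2K},\qquad r=\frac KH,\qquad\Lambda=(nr)^{-m/2}.$$
Since $n\le cH$, we have $nr\le1/2$ and $\Lambda\ge2$. Let $F_0$ be the law of the agent that never takes a shortcut. Let $F_1$ be the law of the agent that survives each step with probability $e^{-\lambda/H}$. Their targets are $0$ and $1-\epsilon$.

**Lemma B1.** Suppose $\phi\in\mathbb R^{n+1}$ satisfies $|\phi\cdot(F-F')|\le1$ for all $F,F'\in\mathcal F$, and $|\phi_j-\phi_{n+1}|\le2e^\Lambda$ for all $j$. Then $|\phi\cdot(F_0-F_1)|\le\epsilon$.

*Proof.* Subtract a constant so that $\phi_{n+1}=0$, and put
$$p(z)=(1-z)\sum_{j=1}^n\phi_jz^{j-1}.$$
A machine $(\alpha,A)$ has mean score $\alpha p(A)\mathbf 1$. Comparing with $F_0$ shows that every entry of $p(A)\mathbf 1$ has modulus at most one, for every substochastic $A$.

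For $0\le a<1$, let $V$ be the matrix of the cycle $0\to1\to\cdots\to m-1\to0$, with weight $a^m$ on the last edge and weight one elsewhere. For $\zeta=ae^{\pm2\pi i/m}$, the vector $\ell=(\zeta^{m-1},\dots,\zeta,1)$ satisfies
$$\ell V=\zeta\ell,\qquad\ell\mathbf 1=\frac{1-a^m}{1-\zeta},\qquad\|\ell\|_1=\frac{1-a^m}{1-a}.$$
The matrix $A=\exp\bigl(\frac r{1-a}(V-I)\bigr)$ is substochastic. From $|\ell p(A)\mathbf 1|\le\|\ell\|_1$ we obtain
$$|p(e^{-y})|\le\frac{|y|}r\qquad\text{for }y=\frac{r(1-\zeta)}{1-a}.$$

Consider the entire function $G(y)=rp(e^{-y})/y$, and write $v=r-y$. As $a$ varies, the last bound says that $|G|\le1$ on both rays $\arg v=\pm(\pi/2+\pi/m)$. For $|v|\le\Lambda/n$, the bound on $\phi$ gives
$$|G(y)|\le2nr\,e^{\Lambda+n|y|}\le e^{3\Lambda}.$$

The map $v\mapsto(nv/\Lambda)^{m/(m+2)}$ sends the sector $\{|v|<\Lambda/n,\ |\arg v|<\pi/2+\pi/m\}$ onto the right half of the unit disc. At a real point $x$ of that half-disc, the semicircle has harmonic measure $(4/\pi)\arctan x$. The point $y=\lambda/H$ has $0<v<r$, so its image is at most $(nr/\Lambda)^{m/(m+2)}=1/\Lambda$. The two-constants theorem gives $\log|G(\lambda/H)|\le12/\pi<4$. Hence
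$$|\phi\cdot(F_0-F_1)|=|p(e^{-\lambda/H})|\le e^4\lambda/K=\epsilon.\qquad∎$$

**Cost.** The compact convex set $(\mathcal F-\mathcal F)+\{\eta:\|\eta\|_1\le e^{-\Lambda}\}$ has support function
$$\phi\mapsto\max_{F,F'}\phi\cdot(F-F')+e^{-\Lambda}\|\phi\|_\infty.$$
By Lemma B1 and convex separation, there are $F_\pm\in\mathcal F$ with
$$F_0-F_1=\epsilon(F_+-F_-)+\eta,\qquad\|\eta\|_1\le\epsilon e^{-\Lambda}.$$
Choose agents realizing these laws, and use the same symbols for agents and laws. Define
$$g=\frac{F_0+\epsilon F_-}{1+\epsilon},\qquad b=(1-\epsilon)\frac{F_1+\epsilon F_+}{1+\epsilon}+\epsilon g.$$
Then $J(g)\le\epsilon\le\tau_0$ and $J(b)\ge(1-\epsilon)^2/(1+\epsilon)\ge1-3\epsilon\ge\tau$. Since $b\ge\epsilon g$ coordinatewise, the relative entropy satisfies
$$D(g\|b)\le\sum_{j:\,g_j>0}\frac{g_j}{b_j}(g_j-b_j)\le\frac{\|g-b\|_1}\epsilon\le e^{-\Lambda}.$$
By data processing, this holds under every controller. The information bound in [1, Proposition 2] states that a cross-threshold pair with divergence at most $\Gamma$ under every controller forces $C_\delta\ge\log(1/\delta)/\Gamma$. Since $\Lambda\ge(cH/n)^{m/2}$, the first claim of Proposition 3 follows.

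**Exact equivalence.** If $n\le cH^{m/(m+2)}$, then $\Lambda/n\ge K^{-m/2}(2K)^{(m+2)/2}\ge3$. In this range the second hypothesis of Lemma B1 follows from the first.

Indeed, scalar matrices show that $|p|\le1$ on $[0,1]$. Bernstein's growth bound gives $|p|\le(3+2\sqrt2)^n\le6^n$ on the unit circle, so every coefficient of $p$ has modulus at most $6^n$. Each $\phi_j-\phi_{n+1}$ is a partial sum of at most $n$ coefficients, and $n6^n\le e^{3n}\le e^\Lambda$.

Separation now gives $F_0-F_1\in\epsilon(\mathcal F-\mathcal F)$. We may take $\eta=0$, so $g$ and $b$ have identical safe laws. ∎

## Appendix C. Independent observations

Here constants depend only on $m$ and the thresholds. Let $\bar A$ be the average of the $A_o$ under the observation law. A machine's target is $1-\alpha\bar A^H\mathbf 1$. Each power of $\bar A$ is a free polynomial with coefficient sum one.

**The spectral region.** The Dmitriev–Dynkin bound [5] gives $|\arg(1-z)|\le\pi/2-\pi/m$ for $z\in\Theta\setminus\{1\}$. The compact set $\{z^{m!}:z\in\Theta\}\subset\Theta$ meets the unit circle only at $1$. It therefore lies in a convex polygon $\Pi$ that has angle $\pi-2\pi/m$ at $1$ and is otherwise inside the open unit disc. For $m=2$, take $\Pi=[0,1]$. In all cases $[0,1]\subset\Pi$.

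Let $\Psi$ map the exterior of the unit disc conformally onto the exterior of $\Pi$, fixing $\infty$ and $1$. The Schwarz–Christoffel formula gives, for $1<|\zeta|\le2$ and $|\vartheta|\le\pi$,
$$|\Psi'(\zeta)|\le C|\zeta-1|^{2/m},\qquad|\Psi(e^{i\vartheta})|\le1-C^{-1}|\vartheta|^{1+2/m}.$$
Integrating radially, we obtain for $0<s\le1$
$$|\Psi((1+s)e^{i\vartheta})|\le1-C^{-1}|\vartheta|^{1+2/m}+Cs(s+|\vartheta|)^{2/m}\le1+C's^{1+2/m}.$$

**Approximating a power.** For $N\ge2$, take $s=N^{-m/(m+2)}$. Then $y^N$ is bounded by a constant on this level curve, so its $j$-th Faber coefficient is at most $C(1+s)^{-j}$ in modulus. Faber polynomials of a convex set are bounded by $2$ on that set [20]. Truncating the Faber series gives a polynomial $f$ with
$$\deg f\le CN^{m/(m+2)}\log N,\qquad\sup_{y\in\Pi}|y^N-f(y)|\le N^{-2m}.$$
Since $|f|\le2$ on $[0,1]$, its coefficient sum is at most $Ce^{3\deg f}$, as in Appendix B.

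Every point of $\Pi$ lies on a segment in $\Pi$ of length at least $1/2$. Markov's inequality therefore bounds each of the first $m-1$ derivatives of $y^N-f(y)$ by $CN^{-2}$ on $\Pi$. By convexity, the same bounds hold for its divided differences of those orders. Newton interpolation at the eigenvalues and Cayley–Hamilton now give
$$\|Y^N-f(Y)\|_\infty\le CN^{-2}$$
for every substochastic $m\times m$ matrix $Y$ with spectrum in $\Pi$.

**Choosing blocks.** Put $R=H/n\ge2$ and $N_0=\lceil C_1(R\log R)^{(m+2)/2}\rceil$, with $C_1$ large. The hypothesis of Proposition 4, with a sufficiently large constant, gives $m!N_0\le H$. Set
$$b=m!\lfloor H/(m!N_0)\rfloor,\qquad N=\lfloor H/b\rfloor\in[N_0,2N_0].$$
The matrix $\bar A^b$ has spectrum in $\Pi$. Thus $f(\bar A^b)\bar A^{H-bN}$ approximates $\bar A^H$ within $CN^{-2}\le\Delta/4$. Its degree is at most
$$b(\deg f+1)\le CHN^{-2/(m+2)}\log N\le n.$$
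The logarithm of its coefficient sum is $O\bigl(R^{m/2}(\log R)^{1+m/2}\bigr)$. Taking real parts of the coefficients and applying (1) proves Proposition 4. ∎
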